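# Sharp Near-Optimality in Leader-Follower Networks: Linear Quadratic Mean-Field Teams with Non-Gaussian Noise Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a finite-horizon linear quadratic team of one leader and $n$ homogeneous followers, coupled in dynamics and cost. Each agent observes and remembers its own state and that of the leader. Baharloo, Arabneydi and Aghdam proposed a linear strategy whose cost is within $\mathcal O(1/n)$ of the optimum. We compare it with the best measurable decentralized strategy. If the noises have densities and finite covariances, its loss is $o(1/n)$, and this can fail when the noise has a singular part. Under finite fourth moments and a Hölder-type condition on the densities, we compute the next term of the optimal decentralized cost and construct a nonlinear strategy that attains it. The new strategy loses $o(n^{-2})$ for densities with finite Fisher information and $o(n^{-3/2})$ for densities of bounded variation. It needs no additional link, and its dimension is independent of $n$. Examples show that, for each $\alpha\in(0,2]$, the best affine strategy can lose order $n^{-1-\alpha/2}$ while the new strategy loses $o(n^{-1-\alpha/2})$.

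## I. Introduction

Leader-follower networks model vehicle formations, sensor networks and other systems in which many similar agents coordinate with a distinguished one. When the dynamics are linear, the cost is quadratic and the average state of the followers (the mean-field) is shared, two Riccati equations give the optimal strategy [2], [3]. Since collecting this average is expensive, Baharloo, Arabneydi and Aghdam [1] replace it with a prediction computed from the leader's trajectory. Their main theorem states that the resulting strategy is $\varepsilon(n)$-optimal with $\varepsilon(n)\in\mathcal O(1/n)$, for arbitrary noises with finite covariance.

Two questions arise for such a strategy: (i) how far it is from the optimum with full information, and (ii) how far it is from the best strategy that uses the same information. The bound in [1] is obtained from the first question. Related results cover several sub-populations [3], [4] and continuous-time models [5], [6]. The second question is harder, because the mean-field enters every state equation. Each agent therefore receives a noisy measurement of the others, who may use their actions to signal, and the optimal strategy need not be linear [9].

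Exact solutions are known when this kind of signaling is absent. In [7], each control is adapted to the agent's own initial state and noise. In [8], which allows non-Gaussian noise, the minor agents do not affect the dynamics of the others. When signaling is possible, [10] develops expansions for weakly coupled two-agent teams, and [11] gives a sufficient condition for linear optimality in Witsenhausen's Gaussian problem. The present paper addresses question (ii) for the fully coupled model of [1], and shows that the answer is governed by the smoothness of the noise.

Several ideas come from estimation theory. Passing observations through the score of the noise before linear filtering is due to Masreliez [12] and Goggin [13]; see also [14], [15]. Measuring a non-smooth density by the Hellinger distance between its translates is classical [16]. The role of absolute continuity in hiding a small perturbation appears in [17]. Here the signal to be estimated is controlled by the other agents, so the estimates must hold for all competing strategies.

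Section II formulates the problem and lists the contributions. Section III contains the results and their proofs. Section IV presents two examples, and Section V concludes.

## II. Problem Formulation

### A. Notation

Write $\mathbb N_k=\{1,\dots,k\}$, $x_{a:b}=(x_a,\dots,x_b)$, $\langle x,y\rangle_M=x^\top My$ and $|x|_M^2=x^\top Mx$. The $L^p$ norm of a random vector is $\|\cdot\|_p$, with $\|\cdot\|=\|\cdot\|_2$, and $\|f\|_\nu$ is the norm in $L^2(\nu)$. A bar over a variable of the followers denotes its average over $\mathbb N_n$. Constants $c,C>0$ may depend on the model, including the horizon, but not on $n$.

The Hellinger distance is $d_H(\nu,\nu')=(\int(\sqrt{d\nu}-\sqrt{d\nu'})^2)^{1/2}\le\sqrt2$. It is subadditive over products, and its square is jointly convex. The Cauchy–Schwarz and triangle inequalities give

$$\Big|\int f\,d(\nu-\nu')\Big|\le d_H(\nu,\nu')\,(\|f\|_\nu+\|f\|_{\nu'}),\tag{1}$$

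$$\big|\|f\|_\nu-\|f\|_{\nu'}\big|\le d_H(\nu,\nu')\sup|f|,\tag{2}$$

$$\Big|\int f\,d[(\nu-\nu')\otimes(\lambda-\lambda')]\Big|\le4\,d_H(\nu,\nu')\,d_H(\lambda,\lambda')\max_\pi\|f\|_\pi,\tag{3}$$

where $\pi$ ranges over the four products of $\nu$ or $\nu'$ with $\lambda$ or $\lambda'$.

### B. Dynamics

Agent $0$ is the leader and agents $i\in\mathbb N_n$, $n\ge2$, are the followers. States lie in $\mathbb R^{d_x}$ and actions in $\mathbb R^{d_u}$. Over a fixed horizon $T\ge2$,

$$x^0_{t+1}=A^0_tx^0_t+B^0_tu^0_t+D^0_t\bar x_t+w^0_t,\tag{4}$$

$$x^i_{t+1}=A_tx^i_t+B_tu^i_t+D_t\bar x_t+E_tx^0_t+w^i_t.\tag{5}$$

The initial states and noises, called the primitive variables, are mutually independent. Let $\mathcal F_t$ be generated by all initial states and all noises before time $t$. Set $D^i_t:=D_t$ for $i\in\mathbb N_n$.

### C. Information structure

A strategy $\mathbf g$ is a collection of Borel control laws

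$$u^0_t=g^0_t(x^0_{1:t}),\qquad u^i_t=g^i_t(x^i_{1:t},x^0_{1:t}).\tag{6}$$

The laws may be nonlinear and may differ among followers.

**Remark 1.** In [1], the laws are written as functions of the current states, but the strategy proposed there uses past states of the leader. The class (6) contains that strategy as well as all memoryless ones, so our lower bounds apply to both.

With symmetric weight matrices, the cost is

$$\begin{aligned}J(\mathbf g)=\mathbb E\sum_{t=1}^T\Big[&|x^0_t|^2_{Q^0_t}+|\bar x_t-x^0_t|^2_{F_t}+|u^0_t|^2_{R^0_t}+\frac1{2n^2}\sum_{i,j=1}^n|x^i_t-x^j_t|^2_{H_t}\\&+\frac1n\sum_{i=1}^n\big(|x^i_t|^2_{Q_t}+|x^i_t-x^0_t|^2_{P_t}+|u^i_t|^2_{R_t}\big)\Big].\end{aligned}\tag{7}$$

Let $J^{\rm dec}$ be the infimum of $J$ over (6), and let $J^*$ be the optimal cost with full information.

**Problem 1.** Find a strategy of the form (6) whose cost is at most $J^{\rm dec}+\varepsilon(n)$, with $\varepsilon(n)$ of smaller order than $1/n$.

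We call $J(\mathbf g)-J^{\rm dec}$ the *loss* of $\mathbf g$.

### D. Main challenges and contributions

The first challenge is that $J^{\rm dec}-J^*$ is typically of order $1/n$, so comparison with $J^*$ cannot solve Problem 1. A lower bound that accounts for all signaling strategies is needed. The second is that the noise may have bounded support or infinite Fisher information, so that expansions of the likelihood are unavailable.

Theorem 1 gives such a lower bound for all noise densities with finite covariance. Under a moment and a smoothness condition, Theorem 2 identifies the next term of $J^{\rm dec}$ and attains it. Corollary 1 and the examples quantify the loss of affine strategies.

## III. Main Results

Following [1], define

$$\bar A_t=\begin{bmatrix}A^0_t&D^0_t\\E_t&A_t+D_t\end{bmatrix},\qquad\bar Q_t=\begin{bmatrix}Q^0_t+P_t+F_t&-P_t-F_t\\-P_t-F_t&Q_t+P_t+F_t\end{bmatrix},$$

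as well as $\bar B_t=\operatorname{diag}(B^0_t,B_t)$ and $\bar R_t=\operatorname{diag}(R^0_t,R_t)$.

**Assumption 1.** For every $t$, $Q_t+P_t+H_t\succeq0$, $\bar Q_t\succeq0$ and $\bar R_t\succ0$.

**Assumption 2.** All primitive variables have finite second moments, and all noises have zero mean. The followers' initial states are i.i.d. with mean $\mu_x$ and covariance $\Sigma_x$, and their noises are i.i.d. with covariance $\Sigma_w$. Neither the matrices nor the laws of the individual primitive variables depend on $n$.

Both assumptions are in force throughout. With $\breve M_{T+1}=0$ and $\bar M_{T+1}=0$, the two Riccati equations are

$$\breve M_t=Q_t+P_t+H_t+A_t^\top\breve M_{t+1}A_t-\breve L_t^\top\breve\Delta_t\breve L_t,\qquad\bar M_t=\bar Q_t+\bar A_t^\top\bar M_{t+1}\bar A_t-\bar L_t^\top\bar\Delta_t\bar L_t,$$

where

$$\begin{aligned}\breve\Delta_t&=R_t+B_t^\top\breve M_{t+1}B_t,&\breve L_t&=-\breve\Delta_t^{-1}B_t^\top\breve M_{t+1}A_t,\\\bar\Delta_t&=\bar R_t+\bar B_t^\top\bar M_{t+1}\bar B_t,&\bar L_t&=-\bar\Delta_t^{-1}\bar B_t^\top\bar M_{t+1}\bar A_t.\end{aligned}$$

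Denote the blocks of $\bar L_t$ by $\bar L^{j,k}_t$. The prediction of the mean-field used in [1] is

$$z_1=\mu_x,\qquad z_{t+1}=(A_t+B_t\bar L^{2,2}_t+D_t)z_t+(B_t\bar L^{2,1}_t+E_t)x^0_t.$$

Every strategy can be written as

$$\begin{aligned}u^0_t&=\bar L^{1,1}_tx^0_t+\bar L^{1,2}_tz_t+a^0_t,\\u^i_t&=\breve L_tx^i_t+\bar L^{2,1}_tx^0_t+(\bar L^{2,2}_t-\breve L_t)z_t+a^i_t,\end{aligned}\tag{8}$$

where the *correction* $a^i_t$ is a function of the data of agent $i$. The strategy of [1], denoted by $\mathbf g^{\rm mf}$, corresponds to $a=0$.

Define

$$\Phi_t=A_t+B_t\breve L_t+D_t,\qquad\Psi_{t,s}=\Phi_{t-1}\cdots\Phi_s,\qquad G_t=\begin{bmatrix}\bar L^{1,2}_t\\\bar L^{2,2}_t-\breve L_t\end{bmatrix},$$

with $\Psi_{t,t}=I$. Starting from $S_1=\Sigma_x$ and $N_{T+1}=0$, let

$$S_{t+1}=\Phi_tS_t\Phi_t^\top+\Sigma_w,\qquad N_t=G_t^\top\bar\Delta_tG_t+\Phi_t^\top N_{t+1}\Phi_t,$$

$$\begin{bmatrix}\Lambda^0_t\\\Lambda_t\end{bmatrix}=\bar\Delta_tG_t-\begin{bmatrix}0\\B_t^\top N_{t+1}\Phi_t\end{bmatrix},\qquad\kappa=\sum_{t=1}^T\operatorname{Tr}(G_t^\top\bar\Delta_tG_tS_t).$$

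### A. Loss of the linear strategy

Put $w^i_0=x^i_1-\mu_x$ for $i\in\mathbb N_n$. Averaging (5) and (8) shows that the prediction error $\zeta_t=\bar x_t-z_t$ equals $\xi_t+h_t(a)$, where

$$\xi_t=\sum_{s=0}^{t-1}\Psi_{t,s+1}\bar w_s,\qquad h_1(a)=0,\quad h_{t+1}(a)=\Phi_th_t(a)+B_t\bar a_t.$$

The process $\xi=\xi_{1:T}$ does not depend on the strategy, and $\operatorname{var}(\xi_t)=S_t/n$.

For square-integrable $\mathcal F_t$-adapted arrays $a,a'$ and a square-integrable process $v$, define

$$\|a\|^2=\sum_t\Big(\|a^0_t\|^2+\frac1n\sum_{i=1}^n\|a^i_t\|^2\Big),\qquad r_t(a)=(a^0_t,\bar a_t)-G_th_t(a),$$

$$q(a,a')=\mathbb E\sum_t\Big[\frac1n\sum_{i=1}^n\langle a^i_t-\bar a_t,a'^i_t-\bar a'_t\rangle_{\breve\Delta_t}+\langle r_t(a),r_t(a')\rangle_{\bar\Delta_t}\Big],$$

$$q(a)=q(a,a),\qquad\ell_v(a)=\mathbb E\sum_t\langle r_t(a),G_tv_t\rangle_{\bar\Delta_t}.$$

**Lemma 1.** *We have $q(a)\ge c\|a\|^2$, and every strategy with finite cost satisfies*

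$$J(\mathbf g)=J^*+\frac\kappa n+q(a)-2\ell_\xi(a).\tag{9}$$

*If $v$ is adapted and $\mathbb E[v_{t+1}|\mathcal F_t]=\Phi_tv_t$, as is the case for $v=\xi$, then*

$$\ell_v(a)=\mathbb E\sum_t\big[\langle a^0_t,\Lambda^0_tv_t\rangle+\langle\bar a_t,\Lambda_tv_t\rangle\big].\tag{10}$$

*Proof.* As in [2], [3], the per-step cost equals

$$|(x^0_t,\bar x_t)|^2_{\bar Q_t}+|(u^0_t,\bar u_t)|^2_{\bar R_t}+\frac1n\sum_i\big(|x^i_t-\bar x_t|^2_{Q_t+P_t+H_t}+|u^i_t-\bar u_t|^2_{R_t}\big).$$

Finite cost therefore implies square-integrable actions and states. Completing squares with the two Riccati equations and substituting (8) gives

$$J(\mathbf g)-J^*=\mathbb E\sum_t\Big[\frac1n\sum_i|a^i_t-\bar a_t|^2_{\breve\Delta_t}+|(a^0_t,\bar a_t)-G_t\zeta_t|^2_{\bar\Delta_t}\Big].\tag{11}$$

The last vector equals $r_t(a)-G_t\xi_t$, which proves (9).

The map $(a^0,\bar a)\mapsto r(a)$ is block triangular with identity diagonal and does not depend on $n$. Together with $\frac1n\sum_i|a^i_t|^2=|\bar a_t|^2+\frac1n\sum_i|a^i_t-\bar a_t|^2$, this gives the lower bound on $q$.

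For (10), substitute $h_\tau(a)=\sum_{t<\tau}\Psi_{\tau,t+1}B_t\bar a_t$, and use $\mathbb E[v_\tau|\mathcal F_t]=\Psi_{\tau,t+1}\Phi_tv_t$ and $N_{t+1}=\sum_{\tau>t}\Psi_{\tau,t+1}^\top G_\tau^\top\bar\Delta_\tau G_\tau\Psi_{\tau,t+1}$. ∎

By (9) and (10), a correction helps only to the extent that its agent can estimate $\xi_t$. To describe what the agents know, define the *residuals*

$$\begin{aligned}y^0_t&=x^0_{t+1}-A^0_tx^0_t-B^0_tu^0_t-D^0_tz_t=D^0_t\zeta_t+w^0_t,\\y^i_t&=x^i_{t+1}-A_tx^i_t-B_tu^i_t-D_tz_t-E_tx^0_t=D_t\zeta_t+w^i_t,\end{aligned}$$

with $y^0_0=x^0_1$ and $y^i_0=w^i_0$. Let $Y^0_t=y^0_{0:t-1}$ and $Y^i_t=(y^0_{0:t-1},y^i_{0:t-1})$. For a fixed strategy, induction on $t$ shows that $Y^i_t$ and the data of agent $i$ at time $t$ are Borel functions of each other.

The visibility of a shift $v$ of the mean-field is measured by

$$\chi(v)=\max_{j\in\{0,1\},\ t\in\mathbb N_{T-1}}d_H\big(\operatorname{law}(w^j_t+D^j_tv),\operatorname{law}(w^j_t)\big).$$

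This function is subadditive and bounded by $\sqrt2$.

For $0\le i\le n$, let $W^i$ consist of the primitive variables of all followers other than $i$, together with an independent uniform variable used only in the proofs. Let $\xi^{-i}$ be $\xi$ with the terms of follower $i$ removed, and $\xi^{-0}=\xi$. Then $\xi^{-i}$ is a function of $W^i$, and $\|\xi-\xi^{-i}\|\le C/n$.

**Lemma 2.** *Fix a strategy, an agent $i$ and a time $t$, and write $W=W^i$ and $Y=Y^i_t$.*

*(a) Let $v_{1:t-1}$ be a function of $W$, and let $Y^v$ be obtained from $Y$ by replacing each $y^j_s$, $s\ge1$, with $w^j_s+D^j_sv_s$. Then*

$$d_H\big(\operatorname{law}(Y|W),\operatorname{law}(Y^v|W)\big)\le2\sum_{s<t}\mathbb E[\chi(\zeta_s-v_s)^2|W]^{1/2}.$$

*(b) Every centered square-integrable function $e$ of $W$ satisfies*

$$\|\mathbb E[e|Y]\|\le4\sum_{s<t}\big(\|e\,\chi(\zeta_s)\|+\|e\|\,\|\chi(\zeta_s)\|\big).$$

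*Proof.* (a) The pair $(W,Y^i_s)$ determines $\zeta_s$, because the earlier noises of agents $0$ and $i$ are recovered successively as $y^j_{s'}-D^j_{s'}\zeta_{s'}$. The noises of these agents at time $s$ are independent of $(W,Y^i_s)$. Hence the conditional law of the next residuals is a product of at most two noise laws, shifted by $D^j_s\zeta_s$. It lies within $2\chi(\zeta_s-v_s)$ of the corresponding law for $Y^v$.

Given $W$, consider the law that uses the true conditional laws through time $s$ and those of $Y^v$ afterwards. The laws with indices $s-1$ and $s$ differ only at step $s$, so their squared distance is at most $4\mathbb E[\chi(\zeta_s-v_s)^2|W]$. The triangle inequality proves (a).

(b) We first prove a Hellinger form of the Cramér–Rao inequality (cf. [16]), valid for any pair $(W,Y)$. Let $\nu_W=\operatorname{law}(Y|W)$ and $\bar\nu=\operatorname{law}(Y)$. For any fixed law $\nu$, put $d_W=d_H(\nu_W,\nu)$. By convexity, $d_H(\nu_W,\bar\nu)\le d_W+\|d_W\|$. With $f(Y)=\mathbb E[e|Y]$, inequality (1) gives

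$$\|f(Y)\|^2=\mathbb E\Big\langle e,\int f\,d(\nu_W-\bar\nu)\Big\rangle\le\mathbb E\big[|e|(d_W+\|d_W\|)(\|f\|_{\nu_W}+\|f\|_{\bar\nu})\big].$$

Since $\mathbb E\|f\|_{\nu_W}^2=\|f\|_{\bar\nu}^2=\|f(Y)\|^2$, the Cauchy–Schwarz inequality yields

$$\|\mathbb E[e|Y]\|\le2\|e\,d_W\|+2\|e\|\,\|d_W\|.\tag{12}$$

Now apply (a) with $v=0$, for which $Y^v$ is independent of $W$. ∎

Rates of convergence require the following condition.

**Assumption 3.** The followers' initial states and noises have finite fourth moments. There are $\beta\in(0,1]$ and $\rho:(0,\infty)\to(0,\infty)$ such that $\chi(v)\le\rho(|v|)$ for $v\ne0$, and $\rho(kr)\le\max(k^\beta,k)\rho(r)$ for all $k,r>0$.

Put

$$\rho_n=\rho(n^{-1/2}),\qquad\sigma_n=\rho_n/\sqrt n.$$

Then $\rho_n\le Cn^{-\beta/2}$, $\sigma_n\ge c/n$ and $\chi(v)\le\rho_n(1+\sqrt n|v|)$.

**Remark 2.** If each noise has a density $f$ with finite Fisher information, meaning $\sqrt f\in H^1$, one can take $\rho(r)=Cr$. Then $\sigma_n^2$ is of order $n^{-2}$. If the densities have bounded variation, as uniform densities on boxes do, bounding $d_H^2$ by the $L^1$ distance gives $\rho(r)=C\sqrt r$. Then $\sigma_n^2$ is of order $n^{-3/2}$. No smoothness is required of a noise whose matrix $D^j_t$ is zero.

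**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $J(\mathbf g^{\rm mf})=J^*+\kappa/n$. Moreover:*

*(a) If $\chi(v)\to0$ as $v\to0$, in particular if the noises have densities, then*

$$J(\mathbf g^{\rm mf})-J^{\rm dec}=o(1/n).$$

*(b) If Assumption 3 holds, then $J(\mathbf g^{\rm mf})-J^{\rm dec}=\mathcal O(\sigma_n^2)$, and every strategy with $J(\mathbf g)\le J(\mathbf g^{\rm mf})$ has $\|a\|\le C\sigma_n$.*

*Proof.* The first claim is (9) with $a=0$. Take any sequence of strategies with $J(\mathbf g)\le J(\mathbf g^{\rm mf})$, and let $\eta=\max_{i,t}\|\mathbb E[\xi_t|Y^i_t]\|$. Since $a^i_t$ is a function of $Y^i_t$, Lemma 1 gives $c\|a\|^2\le q(a)\le2\ell_\xi(a)\le C\eta\|a\|$. Hence

$$\|a\|\le C\eta,\qquad J(\mathbf g^{\rm mf})-J(\mathbf g)\le C\eta^2.\tag{13}$$

Lemma 2(b) with $e=\xi^{-i}_t$ gives

$$\eta\le\frac Cn+C\sum_{s<T}\big(\|\xi\,\chi(\zeta_s)\|+\|\xi\|\,\|\chi(\zeta_s)\|\big).\tag{14}$$

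(a) Since $\eta\le\|\xi\|=\mathcal O(n^{-1/2})$, (13) shows that $\zeta_s\to0$ in $L^2$. Thus the bounded variable $\chi(\zeta_s)$ tends to zero in probability. The variables $n|\xi|^2$ are uniformly integrable, because $\sqrt n\,\xi$ converges in law to a Gaussian vector with the same second moment. Therefore (14) gives $\eta=o(n^{-1/2})$. Applying (13) to strategies within $n^{-3}$ of $J^{\rm dec}$ proves the claim. If the noises have densities, then $\chi(v)\to0$ by continuity of translation in $L^2$.

(b) By subadditivity,

$$\chi(\zeta_s)\le\rho_n(2+\sqrt n|\xi_s|)+\min\{\sqrt2,\rho_n\sqrt n|h_s(a)|\}.$$

Since $\min\{\sqrt2,x\}^4\le2x^2$ and $\|\xi\|_4=\mathcal O(n^{-1/2})$,

$$\|\chi(\zeta_s)\|_4\le C\rho_n+C(\rho_n\sqrt n\|a\|)^{1/2}.\tag{15}$$

Hölder's inequality in (14), followed by (13), gives $\eta\le C\sigma_n+C(\sigma_n\eta)^{1/2}$. Hence $\eta\le C\sigma_n$, and (13) completes the proof. ∎

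**Remark 3.** We do not use the formula for $J(\mathbf g^{\rm mf})-J^*$ in [1, Theorem 1]. Its derivation drops cross terms between the leader's state and the errors, which need not vanish when $D^0_t\ne0$. For the model of Example 1 below with $T=2$, it gives $-1/(2n)$, whereas the true value is $1/(2n)$. The $\mathcal O(1/n)$ conclusion of [1] is unaffected.

### B. Solution of Problem 1

Assumption 3 holds in this subsection. Let $\gamma_t\sim\mathcal N(0,S_t/n)$ be independent of $w^j_t$, and define

$$\tilde m^j_t(y)=\mathbb E[\gamma_t\,|\,w^j_t+D^j_t\gamma_t=y],\qquad\Theta^j_t=n^2\operatorname{var}\big(\tilde m^j_t(w^j_t+D^j_t\gamma_t)\big).$$

Any Borel version of $\tilde m^j_t$ may be used, the same for all followers. Let $b_n=(\log n)/\sqrt n$, let $\operatorname{clip}$ be the projection onto the centered ball of radius $b_n$, and put $m^j_t=\operatorname{clip}\circ\,\tilde m^j_t$.

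If $w^j_t+D^j_t\gamma_t$ has density $f_n$, Gaussian integration by parts (Tweedie's formula [18]) gives

$$\tilde m^j_t=-\frac1nS_t(D^j_t)^\top\nabla\log f_n,\qquad\Theta^j_t=S_t(D^j_t)^\top\mathsf I(f_n)D^j_tS_t,\tag{16}$$

where $\mathsf I$ is the Fisher information matrix. Only derivatives along the range of $D^j_tS_t$ enter (16).

All agents compute a common variable $\theta_t$, and follower $i$ also computes a private variable $p^i_t$:

$$\begin{aligned}\theta_1&=0,&\theta_{t+1}&=(A_t+B_t\bar L^{2,2}_t+D_t)\theta_t+\Phi_tm^0_t(y^0_t),\\p^i_1&=y^i_0/n,&p^i_{t+1}&=\Phi_t\big(p^i_t+m^i_t(y^i_t)\big)+y^i_t/n.\end{aligned}\tag{17}$$

The proposed strategy $\hat{\mathbf g}$ is (8) with the corrections

$$\hat a^0_t=\bar L^{1,2}_t\theta_t,\qquad\hat a^i_t=(\bar L^{2,2}_t-\breve L_t)\theta_t+\breve\Delta_t^{-1}\Lambda_tp^i_t.\tag{18}$$

It is of the form (6), and the functions $m^j_t$ can be computed offline by integration in dimension $d_x$.

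To express its cost, let $\Pi^0_1=0$, $\Pi_1=\Sigma_x$ and

$$\begin{aligned}\Pi^0_{t+1}&=\Phi_t(\Pi^0_t+\Theta^0_t)\Phi_t^\top,\\\Pi_{t+1}&=\Phi_t(\Pi_t+\Theta^1_t)\Phi_t^\top+\Phi_tS_tD_t^\top+D_tS_t\Phi_t^\top+\Sigma_w,\\\Gamma_n&=\sum_{t=1}^T\operatorname{Tr}\big(G_t^\top\bar\Delta_tG_t\Pi^0_t+\Lambda_t^\top\breve\Delta_t^{-1}\Lambda_t\Pi_t\big).\end{aligned}\tag{19}$$

Call a sequence of strategies *close* if $\|a\|=\mathcal O(\sigma_n)$. Lemmas 3–5 concern an arbitrary close sequence. The variables in (17) and (18) are computed from the residuals of that sequence, as is

$$p^0_t=\sum_{s=1}^{t-1}\Psi_{t,s}m^0_s(y^0_s).$$

All estimates are uniform in the agent index.

We use one external result, [19, Theorem 1]. It states that the normalized sum of $n$ i.i.d. centered vectors with identity covariance and finite fourth moment is within $\mathcal O(n^{-1/2})$ of the standard Gaussian law in the quadratic Wasserstein distance. Apply it to $\sqrt n\,\xi$ on the range of its covariance. Using the uniform variable in $W^i$ to realize the coupling, we obtain for each $i$ a function $\gamma=\gamma_{1:T}$ of $W^i$, with law $\mathcal N(0,\operatorname{var}\xi)$, such that

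$$\|\xi^{-i}-\gamma\|=\mathcal O(1/n),\qquad\|\xi^{-i}-\gamma\|_4=o(n^{-1/2}).\tag{20}$$

The second estimate follows from the first and the uniform integrability of $|\sqrt n\,\xi^{-i}|^4$. The latter holds because $\sqrt n\,\xi^{-i}$ converges in law and its fourth moment converges to that of the limit.

For a close sequence, $\sqrt n\|\zeta_t-\gamma_t\|=\mathcal O(\rho_n)$. Assumption 3 and (15) then give

$$\|\chi(\zeta_t)\|_4+\|\chi(\gamma_t)\|_4=\mathcal O(\rho_n),\qquad\|\chi(\zeta_t-\gamma_t)\|=\mathcal O(\rho_n^{1+\beta}).\tag{21}$$

Two further facts will be used repeatedly. First, $b_n\rho_n=\sigma_n\log n$ and $\rho_n^\beta\log n\to0$. Second, by Jensen's inequality, clipping a conditional expectation of $\gamma_t$ changes it in $L^2$ by at most $\|(|\gamma_t|-b_n)_+\|$. This is smaller than every power of $1/n$, and we call such errors *negligible*.

**Lemma 3.** *For every agent $j$, $\|m^j_t(y^j_t)\|=\mathcal O(\sigma_n)$ and $\|\mathbb E[m^j_t(y^j_t)|\mathcal F_t]\|=o(\sigma_n)$. Moreover, $\|p^j_t\|=\mathcal O(\sigma_n)$, $\|\bar p_t\|=o(\sigma_n)$ and, for $i\in\mathbb N_n$,*

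$$\mathbb E[p^0_t(p^0_t)^\top]=\Pi^0_t/n^2+o(\sigma_n^2),\qquad\mathbb E[p^i_t(p^i_t)^\top]=\Pi_t/n^2+o(\sigma_n^2).$$

*Proof.* Drop the indices $j,t$, and write $y=w+D\zeta$ and $y'=w+D\gamma$, using the vector $\gamma$ of agent $j$. Inequality (12), applied to $(\gamma,y')$ with $\nu=\operatorname{law}(w)$, gives $\|\tilde m(y')\|=\mathcal O(\sigma_n)$.

Since $w$ is independent of $(\zeta,\gamma)$, convexity and (21) show that the laws of $y$ and $y'$ are at distance $\mathcal O(\rho_n^{1+\beta})$. Also, $b_n\rho_n^{1+\beta}=o(\sigma_n)$. Apply (2) to linear functionals of $m$, and apply (1) to $m(y)y^\top$. Using $\mathbb E[\tilde m(y')y'^\top]=\mathbb E[\gamma y'^\top]=SD^\top/n$, we get

$$\mathbb E[m(y)m(y)^\top]=\Theta/n^2+o(\sigma_n^2),\qquad\mathbb E[m(y)y^\top]=SD^\top/n+o(\sigma_n).\tag{22}$$

In particular, $\|m(y)\|=\mathcal O(\sigma_n)$.

Next let $\psi(v)=\mathbb E\,m(w+Dv)$, so that $\mathbb E[m(y)|\mathcal F_t]=\psi(\zeta)$. By (2), $\|m(w)\|\le\|m(y')\|+b_n\|\chi(\gamma)\|=\mathcal O(b_n\rho_n)$. By (1) and (2),

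$$|\psi(v)-\psi(0)|\le\chi(v)\big(2\|m(w)\|+b_n\chi(v)\big).$$

By (21), both $\|\psi(\zeta)-\psi(0)\|$ and $\|\psi(\gamma)-\psi(0)\|$ are therefore $\mathcal O(b_n\rho_n^2)=o(\sigma_n)$. Since $\mathbb E\psi(\gamma)=\mathbb E\,m(y')$ is negligible, $\|\psi(\zeta)\|=o(\sigma_n)$.

For a follower, put $\delta^i_t=\Phi_tm^i_t(y^i_t)+y^i_t/n$, so that $p^i_{t+1}=\Phi_tp^i_t+\delta^i_t$. Using $\|\zeta_t\|=\mathcal O(n^{-1/2})$ and $1/n=\mathcal O(\sigma_n)$, we have $\|\delta^i_t\|=\mathcal O(\sigma_n)$ and $\|\mathbb E[\delta^i_t|\mathcal F_t]\|=o(\sigma_n)$. By (22),

$$\mathbb E[\delta^i_t(\delta^i_t)^\top]=\frac{\Phi_t\Theta^1_t\Phi_t^\top+\Phi_tS_tD_t^\top+D_tS_t\Phi_t^\top+\Sigma_w}{n^2}+o(\sigma_n^2).$$

As $p^i_t$ is $\mathcal F_t$-measurable, induction gives the claims about $p^i_t$. The argument for $p^0_t$ is the same, without the term $y/n$.

Finally, the $\delta^i_t$ are i.i.d. given $\mathcal F_t$. Hence $\|\bar\delta_t\|^2\le\|\mathbb E[\delta^1_t|\mathcal F_t]\|^2+\|\delta^1_t\|^2/n=o(\sigma_n^2)$. Together with $\|\bar p_1\|=\mathcal O(n^{-3/2})$, this gives $\|\bar p_t\|=o(\sigma_n)$. ∎

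The next lemma shows that the same additive filter is accurate under every close sequence. This is what rules out useful signaling.

**Lemma 4.** *For every $t$ and $i\in\mathbb N_n$,*

$$\|\mathbb E[\xi_t|Y^0_t]-p^0_t\|=o(\sigma_n),\qquad\|\mathbb E[\xi_t|Y^i_t]-p^0_t-p^i_t\|=o(\sigma_n).$$

*Proof.* Fix $0\le i\le n$ and write $Y=Y^i_t$. List its residuals with positive time index as $y_1,\dots,y_K$, where $K\le2T$. If $y_k$ is $y^j_s$, put $f_k=\Psi_{t,s}m^j_s$. Let $f(Y)=\sum_kf_k(y_k)$.

By Lemma 2(b), (20) and (21), $\|\mathbb E[\xi^{-i}_t-\gamma_t|Y]\|=o(\sigma_n)$. For a follower, $\xi_t-\xi^{-i}_t$ differs from the observed quantity $\frac1n\sum_{s=0}^{t-1}\Psi_{t,s+1}y^i_s$ by $\mathcal O(n^{-3/2})$ in $L^2$. In view of (17), it remains to prove that $\|\varphi(Y)\|=o(\sigma_n)$, where

$$\varphi(Y)=\operatorname{clip}(\mathbb E[\gamma_t|Y])-f(Y).$$

Fix a Borel version of $\varphi$. It satisfies $|\varphi|\le Cb_n$ everywhere, and $\|\varphi(Y)\|=\mathcal O(\sigma_n)$ by Lemmas 2(b) and 3. Up to a negligible error,

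$$\|\varphi(Y)\|^2=\mathbb E\langle\varphi,\gamma_t-f\rangle.\tag{23}$$

For $\mathcal A\subseteq\mathbb N_K$, define a law $\mathsf P_{\mathcal A}$ of $(\gamma,Y)$ as follows. Replace $y_k=y^j_s$ by $w^j_s+D^j_s\gamma_s$ if $k\in\mathcal A$, and by $w^j_s$ otherwise. Write $\mathbb E_{\mathcal A}$ for its expectation, and use the subscript "all" for $\mathcal A=\mathbb N_K$.

*Step 1: removing the strategy.* By Lemma 2(a) and (21), the true law of $(\gamma,Y)$ is within $\mathcal O(\rho_n^{1+\beta})$ of $\mathsf P_{\rm all}$. By (2), $\varphi$ also has norm $\mathcal O(\sigma_n)$ under $\mathsf P_{\rm all}$. Moreover,

$$|\langle\varphi,\gamma_t-f\rangle|\le Cb_n|\varphi|+Cb_n(|\gamma_t|-b_n)_+.$$

By (1), replacing $\mathbb E$ with $\mathbb E_{\rm all}$ on the right of (23) causes an error $\mathcal O(\rho_n^{1+\beta}b_n\sigma_n)=o(\sigma_n^2)$.

*Step 2: separating the residuals.* Let $X=\rho_n(1+\sqrt n|\gamma|)$, which is $\mathcal O(\rho_n)$ in every $L^p$, $p<\infty$. Given $\gamma$, each $\mathsf P_{\mathcal A}$ is a product law, and any two of these are within distance $CX$. Under $\mathsf P_\emptyset$, $Y$ is independent of $\gamma$, and (2) shows that $\varphi$ has norm $\mathcal O(b_n\rho_n)$. Another application of (2) gives

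$$\mathbb E_{\mathcal A}[|\varphi|^2\,|\,\gamma]^{1/2}\le Cb_nX\quad\text{for every }\mathcal A.\tag{24}$$

Given $\gamma$, the signed measure $\mathsf P_{\mathbb N_k}-\mathsf P_{\mathbb N_{k-1}}-\mathsf P_{\{k\}}+\mathsf P_\emptyset$, with $\mathbb N_0=\emptyset$, is a product of two differences. One is in the coordinate $y_k$, and the other is in the remaining coordinates. By (3) and (24), the integral of $\langle\varphi,\gamma_t\rangle$ against it is at most $C|\gamma_t|b_nX^3$ in absolute value. This bound has mean $\mathcal O(\sigma_n^2\rho_n\log n)=o(\sigma_n^2)$. Summing over $k$ and using $\mathbb E_\emptyset\langle\varphi,\gamma_t\rangle=0$ yields

$$\mathbb E_{\rm all}\langle\varphi,\gamma_t\rangle=\sum_k\mathbb E_{\{k\}}\langle\varphi,\gamma_t\rangle+o(\sigma_n^2).$$

The pair $(\gamma,y_k)$ has the same law under $\mathsf P_{\rm all}$ and $\mathsf P_{\{k\}}$. Apply (1) in the other coordinates, and then the Cauchy–Schwarz inequality and (24):

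$$|(\mathbb E_{\rm all}-\mathbb E_{\{k\}})\langle\varphi,f_k\rangle|\le Cb_n\|X^2\|\,(\mathbb E_{\{k\}}|f_k|^2)^{1/2}=\mathcal O(b_n\rho_n^2\sigma_n)=o(\sigma_n^2).$$

Combining these estimates,

$$\|\varphi(Y)\|^2=\sum_k\mathbb E_{\{k\}}\langle\varphi,\gamma_t-f_k\rangle+o(\sigma_n^2).$$

*Step 3: a single residual.* Let $y_k=y^j_s$. Under $\mathsf P_{\{k\}}$, the other coordinates of $Y$ are independent of $(\gamma,y_k)$. The Gaussian vector $\gamma_t-\Psi_{t,s}\gamma_s$ is uncorrelated with $\gamma_s$, and hence independent of $y_k$. Therefore $\mathbb E_{\{k\}}[\gamma_t|Y]=\Psi_{t,s}\tilde m^j_s(y_k)$, which differs negligibly from $f_k(y_k)$. Every term of the last sum is thus negligible. ∎

**Lemma 5.** *We have $\|\hat a\|=\mathcal O(\sigma_n)$ and*

$$J(\mathbf g)=J^*+\frac\kappa n-\frac{\Gamma_n}{n^2}+q(a-\hat a)+o(\sigma_n^2).\tag{25}$$

*Proof.* The bound on $\hat a$ follows from Lemma 3. Split $\hat a=a^{\rm c}+a^{\rm p}$, where $a^{\rm c}$ contains the terms of (18) in $\theta_t$ and $a^{\rm p}$ those in $p^i_t$. The recursions give $\theta_t-h_t(a^{\rm c})=p^0_t$, so $r_t(a^{\rm c})=G_tp^0_t$. By Lemma 3, $\bar a^{\rm p}_t$ and $r_t(a^{\rm p})$ are $o(\sigma_n)$ in $L^2$. Since $a^{\rm c}$ is the same for all followers, it follows that $q(\hat a)=\Gamma_n/n^2+o(\sigma_n^2)$ and

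$$q(\hat a,a)=\mathbb E\sum_t\frac1n\sum_i\langle a^i_t,\Lambda_tp^i_t\rangle+\ell_{p^0}(a)+o(\sigma_n^2).$$

Subtract from each $m^0_s(y^0_s)$ its conditional mean given $\mathcal F_s$. By Lemma 3, this changes $p^0$ by $o(\sigma_n)$ in $L^2$, and (10) applies to the resulting process. Hence

$$\ell_\xi(a)-q(\hat a,a)=\mathbb E\sum_t\Big[\langle a^0_t,\Lambda^0_t(\xi_t-p^0_t)\rangle+\frac1n\sum_i\langle a^i_t,\Lambda_t(\xi_t-p^0_t-p^i_t)\rangle\Big]+o(\sigma_n^2).$$

Conditioning each term on the data of its agent and using Lemma 4 shows that the right side is $o(\sigma_n^2)$. Thus $q(a)-2\ell_\xi(a)=q(a-\hat a)-q(\hat a)+o(\sigma_n^2)$, and (9) gives (25). ∎

**Theorem 2.** *Let Assumptions 1, 2 and 3 hold. Then*

$$J^{\rm dec}=J^*+\frac\kappa n-\frac{\Gamma_n}{n^2}+o(\sigma_n^2),$$

*and the strategy $\hat{\mathbf g}$ given by (8), (17) and (18) solves Problem 1 with*

$$\varepsilon(n)=o(\sigma_n^2).$$

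*In particular, under Assumptions 1 and 2 and finite fourth moments for the followers, $\varepsilon(n)=o(n^{-2})$ if the noises have densities with finite Fisher information, and $\varepsilon(n)=o(n^{-3/2})$ if they have densities of bounded variation.*

*Proof.* Choose strategies with $J(\mathbf g)\le\min\{J(\mathbf g^{\rm mf}),J^{\rm dec}+n^{-3}\}$. They form a close sequence by Theorem 1(b). Since $q\ge0$, (25) gives the required lower bound on $J^{\rm dec}$.

To see that $\hat{\mathbf g}$ is close, let $\mathbf g^{(t)}$ apply (18) through time $t$ and zero corrections afterwards. The sequence $\mathbf g^{(0)}=\mathbf g^{\rm mf}$ is close. The strategies $\mathbf g^{(t)}$ and $\mathbf g^{(t-1)}$ generate the same states through time $t$. Hence the nonzero corrections of $\mathbf g^{(t)}$ are entries of the array $\hat a$ computed along $\mathbf g^{(t-1)}$. By Lemma 5 and induction, $\mathbf g^{(T)}=\hat{\mathbf g}$ is close.

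Along $\hat{\mathbf g}$ we have $a=\hat a$, so (25) matches the lower bound. The last statement follows from Remark 2. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let the noise covariances be positive definite. Let $\Gamma^{\rm G}$ be given by (19) with $\Theta^j_t=S_t(D^j_t)^\top\operatorname{var}(w^j_t)^{-1}D^j_tS_t$. Then*

$$\inf_{\mathbf g\ \rm affine}J(\mathbf g)\ge J^*+\frac\kappa n-\frac{\Gamma^{\rm G}}{n^2}-o(n^{-2}).\tag{26}$$

*Suppose also that the followers' primitive variables have finite fourth moments and that the noises have finite Fisher information. Then $\Gamma_n\to\Gamma$, where $\Gamma$ is defined like $\Gamma^{\rm G}$ with the Fisher information of $w^j_t$ in place of $\operatorname{var}(w^j_t)^{-1}$. Every affine strategy then loses at least $(\Gamma-\Gamma^{\rm G}-o(1))/n^2$.*

*Proof.* Suppose a noise density $f$ has finite Fisher information. The density $f_n$ in (16) is a mixture of translates of $f$, so $\mathsf I(f_n)\preceq\mathsf I(f)$ by convexity. Since $\sqrt{f_n}\to\sqrt f$ in $L^2$, lower semicontinuity gives $\mathsf I(f_n)\to\mathsf I(f)$. Hence $\Gamma_n\to\Gamma$.

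The cost of an affine strategy, like $J^*$ and $\kappa$, depends only on the first two moments of the primitive variables. Replacing these variables with Gaussian ones and applying Theorem 2 proves (26). The last claim follows by applying Theorem 2 to the original model. ∎

By the Cramér–Rao inequality, $\Gamma\ge\Gamma^{\rm G}$. For scalar states, the inequality is strict whenever the Fisher information of a non-Gaussian noise enters $\Gamma$ with a nonzero coefficient.

## IV. Examples

Both examples use the scalar model

$$A^0_t=B^0_t=D^0_t=A_t=B_t=Q^0_t=R^0_t=R_t=1,$$

with all other matrices equal to zero. Here $\breve L_t=0$, $\breve\Delta_t=\Phi_t=1$, $G_T=0$, $G_{T-1}=(-\frac12,0)^\top$ and $\bar\Delta_{T-1}=\operatorname{diag}(2,1)$. The leader's noises are identically distributed.

**Example 1 (exact rates).** Let $T=3$ and $\Sigma_x=\Sigma_w=1$, with finite fourth moments. Then $G_1=-(\frac57,\frac37)^\top$, $\Lambda_1=-\frac32$, $\Lambda_2=\Lambda_3=0$ and $\kappa=\frac{20}7$. Under Assumption 3, Theorem 2 gives

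$$J(\mathbf g^{\rm mf})-J^{\rm dec}=\frac1{n^2}\Big(\frac94+\frac12\mathsf I(f_n)\Big)+o(\sigma_n^2),$$

where $f_n$ is the law of $w^0_1$ convolved with $\mathcal N(0,1/n)$. We consider three laws for the leader's noise.

*Laplace density $e^{-|y|}/2$.* Its Fisher information is $1$ and its variance is $2$. The strategy $\mathbf g^{\rm mf}$ loses $(\frac{11}4+o(1))n^{-2}$, and every affine strategy loses at least $(\frac14-o(1))n^{-2}$. The strategy $\hat{\mathbf g}$ loses $o(n^{-2})$.

*Uniform density on $[-1,1]$.* Let $\phi$ be the standard normal density. Rescaling by $\sqrt n$ at the two endpoints and using dominated convergence gives

$$\frac{\mathsf I(f_n)}{\sqrt n}\to c_*=\int_{\mathbb R}\frac{\phi(s)^2}{\int_{-\infty}^s\phi}\,ds\approx0.90.$$

By (26), both $\mathbf g^{\rm mf}$ and the best affine strategy lose $(c_*/2+o(1))n^{-3/2}$. The strategy $\hat{\mathbf g}$ loses $o(n^{-3/2})$.

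*Centered Gamma density $f$ with shape $\alpha\in(0,2)$.* Let $y_0$ be the left endpoint of its support. For $0<v\le1$, splitting the Hellinger integral at $y_0+2v$ gives

$$\chi(v)^2\le2\int_{y_0}^{y_0+2v}f+v^2\int_{y_0+v}^\infty|(\sqrt f)'|^2\le Cv^\alpha.$$

Thus $\rho(r)=Cr^{\alpha/2}$ is admissible, and $\sigma_n^2$ is of order $n^{-1-\alpha/2}$. With $r=n^{-1/2}$, the quantities $f_n(y_0)$ and $\int_{-\infty}^{y_0}f_n$ are of order $r^{\alpha-1}$ and $r^\alpha$, respectively. By the Cauchy–Schwarz inequality,

$$\mathsf I(f_n)\ge\frac{f_n(y_0)^2}{\int_{-\infty}^{y_0}f_n}\ge c\,n^{1-\alpha/2}.$$

Hence $\mathbf g^{\rm mf}$ and the best affine strategy lose exactly order $n^{-1-\alpha/2}$, while $\hat{\mathbf g}$ loses $o(n^{-1-\alpha/2})$. The rate in Theorem 1(b) is therefore attained. Since $\alpha$ can be arbitrarily small, $o(1/n)$ in Theorem 1(a) cannot be replaced with $\mathcal O(n^{-1-\epsilon})$ for any fixed $\epsilon>0$.

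**Example 2 (singular noise).** Let $T=4$, and let the followers be noiseless with equiprobable initial states $\pm1$. Let the leader's noise have any centered law $\nu$ with finite variance, whose singular part has mass $\lambda$. We show that, for every $n$,

$$J(\mathbf g^{\rm mf})-J^{\rm dec}\ge\frac\lambda{2n}.\tag{27}$$

The construction signals through an arbitrarily small change of the actions, an idea that goes back to [20].

Choose a Lebesgue-null Borel set $Z$ with $\nu(Z)=\lambda$. By Fubini's theorem, $\nu(Z+v)=0$ for almost every $v$. Let the followers use $a^i_1=\epsilon x^i_1$ and no later corrections. Then $\zeta_2=\zeta_3=(1+\epsilon)\xi_1$ takes values in a set $V$ of $n+1$ points. For almost every $\epsilon>0$, we have $\nu(Z+v-v')=0$ for all distinct $v,v'\in V$.

At time $3$, the leader knows $y^0_2=\zeta_2+w^0_2$. If exactly one $v\in V$ satisfies $y^0_2-v\in Z$, it sets $\hat\zeta=v$, and otherwise it sets $\hat\zeta=0$. Almost surely, $\hat\zeta=\zeta_3\mathbf 1\{w^0_2\in Z\}$. Let its only correction be $a^0_3=-\hat\zeta/2$.

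The term $t=3$ of (11) is then $(1-\lambda)(1+\epsilon)^2/(2n)$, compared with $1/(2n)$ under $\mathbf g^{\rm mf}$. The other terms converge to their values under $\mathbf g^{\rm mf}$ as $\epsilon\to0$, which proves (27). Together with Theorem 1(a), this shows that in this network $\mathbf g^{\rm mf}$ loses $o(1/n)$ if and only if $\nu$ has a density.

## V. Conclusions

The linear mean-field strategy of [1] was compared with the best decentralized strategy over a fixed horizon. Its loss is $o(1/n)$ when the noises have densities and finite covariances, and it can be of order $1/n$ when the noise has a singular part. Under Assumption 3, the next term of the optimal cost is determined by the Fisher information of the noise smoothed at scale $n^{-1/2}$. A nonlinear correction of fixed dimension attains this term, which affine strategies in general do not.

Bounds that are uniform in the horizon are not established here. The exact coefficient of $1/n$ for general singular noise is also left open.
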